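# Entangled Single-Sample Distributions Beyond Unimodality: Optimal Rates in the Subset-of-Signals Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $x_i=\mu^\star+\sigma_i\xi_i$ for $i=1,\dots,n$. The $\xi_i$ are i.i.d. and symmetric, an unknown set of $m$ scales $\sigma_i$ is at most 1, and the other scales are arbitrary. For Gaussian noise, the optimal error for $\mu^\star$ is known to be $(n/m^4)^{1/6}$ up to logarithmic factors when $m\ge n^{1/4}$. We determine the optimal error for every symmetric noise law that is regular at the origin, with no assumption on its tails or modes. The answer is decided by the first real zero $s$ of the analytic continuation of $z\mapsto\mathbb E|\xi|^{-z}$, capped at $3/2$. Whenever vanishing error is possible, the minimax error is, up to constant factors,
$$\frac1{\sqrt n}\Big(\frac nm\ln^{\ell}\frac{en}m\Big)^{1/s},$$
where $\ell$ is determined by the order of the zero. Every power law between the lower bound $(n/m^4)^{1/6}$ and the upper bound $\tilde O(\sqrt n/m)$ of Liang and Yuan (2020) is the minimax rate of some smooth sub-Gaussian noise. One estimator, which knows neither $m$ nor the noise law, attains all these rates up to logarithmic factors.

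## 1 Introduction

In entangled single-sample estimation, $n$ distributions share a parameter and each contributes one observation. The basic instance is a common center observed through noise of unknown and unequal scales. Liang and Yuan (2020) proposed the subset-of-signals model for this problem: $m$ scales are at most 1, and an adversary chooses the rest. For Gaussian noise they proved an upper bound $O(\sqrt{n\ln n}/m)$ for iterative truncation and a lower bound $\Omega((n/m^4)^{1/6})$. Compton and Valiant (2024) matched the lower bound up to logarithmic factors, and Compton and Schramm (2026) obtained the same rate for symmetric unimodal noise.

These results do not say whether the rate comes from heteroscedasticity itself or from the shape of the noise. The optimal upper bounds rely on every density decreasing away from the center. Noisy samples can then dilute the bump created by the signals, but they cannot cancel it.

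Without unimodality, cancellation is possible. Let $\varphi$ be the standard normal density, and let the noise have density
$$g_\alpha(x)=(1-\alpha+\alpha x^2)\,\varphi(x),\qquad 0\le\alpha\le1. \tag{1}$$
For $Z\sim\mathcal N(0,1)$ and $z<1$ we have $\mathbb E|\xi|^{-z}=(1-\alpha z)\,\mathbb E|Z|^{-z}$. Hence $Y^\alpha\xi$ is exactly standard normal when $Y$ is independent and uniform on $[0,1]$. An adversary who takes $\sigma_i=(nY_i/m)^\alpha$ supplies about $m$ signals, yet the data are i.i.d. Gaussian with standard deviation $(n/m)^\alpha$. For $\alpha>2/3$ this forces a polynomially larger error than in the Gaussian case.

This work finds the adversary's best strategy, up to constants, for a general symmetric shape, and gives an estimator that matches it.

### 1.1 Main Results

**Problem Setup.** The samples are $x_i=\mu^\star+\sigma_i\xi_i$, where the $\xi_i$ are independent copies of a symmetric random variable $\xi$. The center $\mu^\star$ and the scales $\sigma_i\ge0$ are unknown. The $m$-th smallest scale satisfies $\sigma_{(m)}\le1$. Write $G(y)=\Pr[|\xi|\le y]$. Our standing assumption is:

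**(A1)** $G(y)=\kappa y+O(y^2)$ as $y\downarrow0$, for some $\kappa\ge0$.

It holds whenever $\xi$ has a Lipschitz density near the origin. Atoms elsewhere and arbitrarily heavy tails are allowed. For small $m$ only, we use a stronger assumption:

**(A2)** $\xi$ has a Lipschitz density $g$ with $|g'(x)|=O((1+|x|)^{-2})$ almost everywhere.

The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\simeq$, depend only on the law of $\xi$. The notation $\tilde O$ hides a factor $C\ln^Cn$. We fix $b>0$ with $G(b)\ge1/2$.

Put $Q(y)=\kappa y-G(y)$, so that $|Q(y)|\lesssim\min(y,y^2)$. For $0<z<1$,
$$M(z):=\mathbb E|\xi|^{-z}=z\Big(\frac{\kappa}{1-z}-\int_0^1\frac{Q(y)}{y^{1+z}}dy+\int_1^\infty\frac{G(y)}{y^{1+z}}dy\Big).$$
The right side continues $M$ to $0<\operatorname{Re}z<2$. On this strip $(1-z)M(z)$ is analytic, and it equals $\kappa$ at $z=1$. Moreover,
$$M(z)=-z\int_0^\infty Q(y)\,y^{-1-z}\,dy\qquad(1<z<2). \tag{2}$$
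Define $s$ and $\ell$ as follows, where "first zero" means the smallest zero of $M$ in $(1,2)$.

| Case | Condition | $s$ | $\ell$ |
|---|---|---|---|
| I | $\kappa=0$ | $1$ | $0$ |
| II | $\kappa>0$, first zero $z_0<3/2$, of order $k$ | $z_0$ | $k-1$ |
| III | $\kappa>0$, first zero at $3/2$, of order $k$ | $3/2$ | $k-1/2$ |
| IV | $\kappa>0$, no zero in $(1,3/2]$ | $3/2$ | $0$ |

The rate is $\delta$, where
$$S=\Big(\frac nm\ln^\ell\frac{en}m\Big)^{1/s},\qquad \delta=\frac S{\sqrt n}.$$

**Upper bound.** Our first estimator is a variant of iterative truncation, with a score function adapted to the noise (Algorithm 1).

**Theorem 1.** *Assume (A1). Let $\eta\in(0,1)$ and suppose $\delta\le c\eta$. With probability at least $1-\eta$, for every initialization with $|\mu_0-\mu^\star|\le B$, the output $\hat\mu$ of Algorithm 1 satisfies $|\hat\mu-\mu^\star|\lesssim\delta/\eta$.*

Algorithm 1 uses $m$ and the law of $\xi$. At the cost of logarithmic factors, neither is needed.

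**Theorem 2.** *There is a polynomial-time estimator $\tilde\mu$, depending only on the samples, such that for $n\ge2$ the following hold with probability at least $1-1/n$.*

*(a) Under (A1), $\min\{1,|\tilde\mu-\mu^\star|\}=\tilde O(\delta)$.*

*(b) Under (A2), if $m\ge C\ln n$, then $|\tilde\mu-\mu^\star|=\tilde O(\delta+\sqrt n/m^2)$.*

**Lower bound.** Both terms are necessary for every shape, even when the shape and $m$ are known.

**Theorem 3.** *Assume (A1) and let $1\le m\le n$. For every estimator $\hat\mu$ there is an instance with $\sigma_{(m)}\le1$ on which $|\hat\mu-\mu^\star|\gtrsim\delta+\sqrt n/m^2$ with probability at least $1/3$.*

Thus the minimax error at confidence $3/4$ is $\Theta(\delta)$ whenever $\delta\le c$. Vanishing error is possible if and only if $m=\omega(n^{1-s/2}\ln^\ell n)$. Under (A2), the minimax error is $\tilde\Theta(\delta+\sqrt n/m^2)$ for all $m\ge C\ln n$.

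For the family (1), the only possible zero of $M$ is $1/\alpha$. This gives the following rates.

| Noise $g_\alpha$ | Minimax error | Threshold on $m$ for vanishing error |
|---|---|---|
| $0\le\alpha<2/3$ | $(n/m^4)^{1/6}$ | $n^{1/4}$ |
| $\alpha=2/3$ | $(n/m^4)^{1/6}\ln^{1/3}(en/m)$ | $n^{1/4}\sqrt{\ln n}$ |
| $2/3<\alpha<1$ | $n^{\alpha-1/2}/m^{\alpha}$ | $n^{1-1/(2\alpha)}$ |
| $\alpha=1$ | $\sqrt n/m$ | $\sqrt n$ |

So the two bounds of Liang and Yuan are, up to a logarithm, the two ends of the range of possible rates.

Unimodality is not the dividing line. The density $g_\alpha$ is bimodal for $\alpha>1/3$, but its rate changes only at $\alpha=2/3$. By (2), every density satisfying (A1) that is maximal at the origin is in Case IV. So is the arcsine law, whose density on $(-1,1)$ is *minimal* at the origin, because there $M(z)=\Gamma(\frac{1-z}2)/(\sqrt\pi\,\Gamma(1-\frac z2))$.

## 2 Related Work

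**Entangled distributions.** Chierichetti et al. (2014) introduced the Gaussian problem and combined the median with a local statistic. Pensia et al. (2019) and Devroye et al. (2020) developed this approach for symmetric unimodal noise. The median bound of Devroye et al. does not need unimodality, but it gives only $\tilde O(\sqrt n/m)$ in our model.

The Gaussian rate was determined up to logarithmic factors by Compton and Valiant (2024), and recovered through empirical Bayes by Han et al. (2026). Diakonikolas et al. (2025) treat high-dimensional Gaussians. Compton and Schramm (2026) treat regression with symmetric unimodal errors.

To our knowledge, optimal rates for non-unimodal shapes were not known, nor were the intermediate exponents. Theorem 1 also removes the logarithmic factors from the Gaussian bound when $m\ge Cn^{1/4}$.

**Adaptive location estimation.** Compton and Valiant (2025) compare the counts in mirrored intervals and analyze this rule for mixtures of symmetric log-concave densities. The estimator in Theorem 2 is essentially theirs, and our contribution there is the analysis. Wang and Gao (2026) give instance-optimal estimators for symmetric unimodal densities with nondecreasing hazard rate.

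**Robust estimation and positivity.** Pairing a least informative distribution with an M-estimator goes back to Huber (1964). We start from the redescending score $xe^{-x^2/2}$; see Holland and Welsch (1977).

Our main analytic tool, Lemma 12, is a variant of a theorem of Fekete and Pólya (1912): if a polynomial $p$ is positive on $[0,\infty)$, then $e^{\lambda x}p(x)$ has nonnegative Taylor coefficients for large $\lambda$. Continuous analogues appear in Diamond and Essén (1978) and Katkova and Vishnyakova (2001). We prove the version we need.

## 3 Upper Bound

A monotone score such as truncation has a useful property: in expectation, every sample pushes the estimate toward $\mu^\star$. Its drawback is that distant samples contribute a constant variance each. A redescending score reduces that variance. For non-unimodal noise, however, samples at some scales may then push in the wrong direction, and the adversary can choose those scales.

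The next lemma gives a decaying score for which every scale pushes in the right direction. Its proof is in Appendix A.1.

**Lemma 4.** *In Cases II–IV there are $u_0\in(0,1]$ and a smooth odd function $\Psi$, vanishing at $\pm\infty$, such that with $h=\Psi'$:*

*(i) $|h^{(j)}(x)|\lesssim w(|x|)(1+|x|)^{-j}$ for $j=0,1,2$. Here $w(x)=(1+x)^{-s}\ln^{k-1}(e+x)$ in Cases II and III, and $w(x)=(1+x)^{-s'}$ for some $s'\in(3/2,2)$ in Case IV.*

*(ii) $\mathbb Eh(\sigma\xi)\gtrsim\min(1,\sigma^{-2})$ for all $\sigma\ge0$.*

*(iii) $\mathbb E\Psi(u+\sigma\xi)\gtrsim u\min(1,\sigma^{-2})$ for all $\sigma\ge0$ and $0\le u\le u_0$.*

In Cases II–IV we use the score
$$\Phi(x)=\Psi(x)+A\operatorname{sign}(x),\qquad A=mS/n.$$
In Case I we let $\Phi(x)$ be the truncation of $x$ to $[-b-1,b+1]$, and we put $u_0=1$. The widths in the algorithm shrink geometrically, as in Liang and Yuan (2020).

> **Algorithm 1: Iterative estimation with an adapted score**
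>
> **Input:** samples $\{x_i\}_{i=1}^n$, the number $m$, and $\mu_0,B$ with $|\mu_0-\mu^\star|\le B$.
>
> 1. Set $\theta\leftarrow\mu_0$ and $r\leftarrow B$.
> 2. While $r>\delta$:
>    - $R\leftarrow\max(1,r/u_0)$
>    - $\theta\leftarrow\theta+\frac r4\operatorname{sign}\big(\sum_i\Phi((x_i-\theta)/R)\big)$
>    - $r\leftarrow3r/4$
>
> **Output:** $\hat\mu=\theta$.

**Remark.** The initialization may depend on the data. The choice $\mu_0=x_1$, $B=\max_ix_i-\min_ix_i$ is valid with probability at least $1-2^{1-n}$.

**Remark.** For Gaussian noise one can take $\Phi(x)=xe^{-x^2/2}+(m/n)^{1/3}\operatorname{sign}(x)$ and $u_0=1$. The proof uses (iii) only through nonnegativity for all $\sigma$ and the lower bound for $\sigma\le1$. Both follow from $\mathbb E\Psi(u+\sigma\xi)=u(1+\sigma^2)^{-3/2}e^{-u^2/(2+2\sigma^2)}$.

### 3.1 Proof of Theorem 1

Let $D(R)=\sum_i\min(1,R/\sigma_i)$. Put $W(R)=m$ in Case I, and $W(R)=m+AD(R)$ otherwise. Write
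$$X(\theta,R)=\sum_{i=1}^n\Phi\big((x_i-\theta)/R\big).$$
We bound the mean and the fluctuation of $X$ in terms of the same quantity $W$.

**Lemma 5.** *If $R\ge1$ and $|\theta-\mu^\star|\le u_0R$, then*
$$\operatorname{sign}(\mu^\star-\theta)\,\mathbb EX(\theta,R)\gtrsim\frac{|\theta-\mu^\star|}R\,W(R).$$

*Proof.* By symmetry, assume $u=(\mu^\star-\theta)/R>0$. The $i$-th term has mean $\mathbb E\Phi(u+\sigma\xi)$ with $\sigma=\sigma_i/R$. At least $m$ terms have $\sigma\le1$.

In Case I this mean equals $\int_0^u\Pr[|v+\sigma\xi|<b+1]\,dv\ge\frac u2\mathbf 1\{\sigma\le1\}$.

In the other cases $\kappa>0$, so $G(y)\gtrsim\min(1,y)$. Hence
$$\mathbb E\operatorname{sign}(u+\sigma\xi)\ge\Pr[\sigma|\xi|<u]\gtrsim u\min(1,1/\sigma).$$
Combine this with Lemma 4(iii) and sum over $i$. ∎

**Lemma 6.**
$$\mathbb E\sup_{R\ge1,\ |\theta-\mu^\star|\le R}\frac{|X(\theta,R)-\mathbb EX(\theta,R)|}{W(R)}\lesssim\delta.$$

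Lemma 6 is proved in Appendix A.2.

Let $\epsilon=C\delta/\eta$ with $C\ge1$ large. By Markov's inequality and the two lemmas, the following holds with probability at least $1-\eta$: the sum $X(\theta,R)$ has the sign of $\mu^\star-\theta$ whenever $R\ge1$ and $\epsilon<|\theta-\mu^\star|/R\le u_0$. Choose $c$ in the theorem so that $\epsilon<u_0/2$.

Suppose an iteration starts with $|\theta-\mu^\star|\le r$ and $r>2\epsilon$.

- If $|\theta-\mu^\star|<r/2$, the new error is at most $3r/4$ whichever way the step goes.
- Otherwise $|\theta-\mu^\star|/R\in[\min(r,u_0)/2,\,u_0]$. The step is then toward $\mu^\star$, and the new error is again at most $3r/4$.

So $|\theta-\mu^\star|\le r$ holds at the first time that $r\le2\epsilon$. The remaining steps move $\theta$ by at most $\sum_{j\ge0}(r/4)(3/4)^j=r$. Hence $|\hat\mu-\mu^\star|\le4\epsilon$. ∎

### 3.2 Proof of Theorem 2

For an interval $I$, bounded or not, let $N(I)=\#\{i:x_i\in I\}$ and $\Lambda(I)=\mathbb EN(I)$. Let $\tilde\mu$ minimize
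$$T(\theta)=\sup_I\big|\sqrt{N(I)}-\sqrt{N(2\theta-I)}\big|.$$
The function $T$ is constant between consecutive midpoints $(x_i+x_j)/2$, so a minimizer can be found in polynomial time.

By Lemma 14, with probability at least $1-1/n$,
$$\sup_I\big|\sqrt{N(I)}-\sqrt{\Lambda(I)}\big|\le\tau/4,\qquad\text{where }\tau=C\sqrt{\ln n}\ge1.$$
We work on this event. Translate and reflect so that $\mu^\star=0$ and $\tilde\mu=d\ge0$; we may assume $d>0$. Then $T(d)\le T(0)\le\tau/2$. Since $\Lambda$ is symmetric about 0, every interval $I$ satisfies
$$\big|\sqrt{\Lambda(I)}-\sqrt{\Lambda(2d-I)}\big|\le\tau,\qquad\big|\sqrt{\Lambda(I)}-\sqrt{\Lambda(I+2d)}\big|\le\tau. \tag{3}$$
Applied to half-lines, the second inequality gives $\Lambda((x,x+2d])\le2\tau\sqrt n$ for all $x$. Therefore
$$\Lambda(I)\le2\tau\sqrt n\,\big(1+|I|/(2d)\big). \tag{4}$$

Let $m(R)=\#\{i:\sigma_i\le R\}$. Below, $L$ denotes a factor $C\ln^Cn$ that may change from line to line.

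**Lemma 7.** *For all $R\ge d$,*
$$m(R)\lesssim\tau\sqrt n\,R/d\qquad\text{and}\qquad m(R)\le L\,(R/d)^s\,n^{1-s/2}.$$

*Proof.* The first bound follows from $m(R)\le2\Lambda([-bR,bR])$ and (4). It implies the second in Case I.

In the other cases, we may assume $R\ge d/u_0$, because $m(R)$ is nondecreasing. Put $Y=d\sqrt n/(\tau R)\le\sqrt n$. It suffices to show $m(R)\le LnY^{-s}$. This is trivial if $Y<1$, so let $Y\ge1$.

We have $\Psi(x)=-\operatorname{sign}(x)\int_0^\infty h(y)\mathbf 1\{|x|\le y\}\,dy$. Lemma 4, (3) and (4) now give
$$\begin{aligned}
\frac dR\,m(R)&\lesssim\int\Psi\Big(\frac{d-x}R\Big)d\Lambda(x)\\
&\lesssim\int_0^\infty w(y)\,\big|\Lambda([d-Ry,d))-\Lambda((d,d+Ry])\big|\,dy\\
&\lesssim\tau\sqrt n\int_0^\infty w(y)\min\Big(1,\sqrt{\tfrac{1+y}Y}\Big)dy\ \le\ L\,\tau\sqrt n\,Y^{1-s}.
\end{aligned}$$
The last step uses $s\le3/2$. Since $\tau\sqrt n\,R/d=n/Y$, the claim follows. ∎

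Taking $R=\max(1,d)$ gives $m\le Ln^{1-s/2}/\min(1,d)^s$, which is part (a). Part (b) also uses intervals much shorter than $d$, and is proved in Appendix A.3.

## 4 Lower Bound

Following Chierichetti et al. (2014) and Liang and Yuan (2020), we draw the scales independently from a prior and compare two values of $\mu^\star$. Their priors have two atoms. In Cases I–III ours has a power-law density. It is chosen so that the contributions of the small scales cancel, and the mixture has no spike at $\mu^\star$.

### 4.1 Proof of Theorem 3

Fix $\chi:[0,\infty)\to[0,1]$ with $\sqrt\chi$ smooth, $\chi=1$ on $[0,1/2]$, and $\chi=0$ on $[1,\infty)$. Let $U\in(0,1]$ be independent of $\xi$, with density $\rho$ proportional to:

- $\chi(\sigma)$ in Case I;
- $\sigma^{s-1}\ln^{k-1}(e/\sigma)\,\chi(\sigma)$ in Cases II and III;
- the square of a nonzero smooth function supported in $[1/2,1]$ in Case IV.

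Let $f_0$ be the density of $U\xi$. Write $J(f)=\int x^2f'(x)^2/f(x)\,dx$, and let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm. The next two lemmas are proved in Appendix B.

**Lemma 8.** *The density $f_0$ is bounded and continuous. It satisfies $f_0(0)>0$, $J(f_0)<\infty$, and $|f_0'(x)|\lesssim\min(1,x^{-2})$ for $x\ne0$.*

**Lemma 9.** *There is a constant $t_0>0$ with the following property. If $f$ is a finite mixture of dilates $\lambda f_0(\lambda x)$ that puts weight at least $1/2$ on $f_0$, then for $0<t\le t_0$,*
$$\big\|\sqrt{f(\cdot+t)}-\sqrt f\big\|^2\lesssim t^2+\|f(\cdot+t)-f\|^2.$$

**Lemma 10.** *Let $V\ge0$ be independent of $\xi$, and let $V\xi$ have density $f$. Let $S',t>0$ satisfy*
$$\big\|\sqrt{f(\cdot+t)}-\sqrt f\big\|^2\le\frac1{25n},\qquad \Pr[V\le1/S']\ge\min\Big(1,\frac{20m}n\Big).$$
*Then every estimator has error at least $S't/2$, with probability at least $1/3$, on some instance with $\sigma_{(m)}\le1$.*

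*Proof.* Let $\sigma_i=S'V_i$ with $V_i$ independent copies of $V$, and let $\mu^\star$ be uniform on $\{0,S't\}$. By tensorization of the Hellinger distance, the two laws of the data are within $1/5$ in total variation. So the error is at least $S't/2$ with probability at least $2/5$.

By Chebyshev's inequality, fewer than $m$ scales are at most 1 with probability at most $1/18$. Since $2/5-1/18>1/3$, some admissible instance has the stated property. ∎

Set $t=c_0/\sqrt n$ for a small constant $c_0$. By Lemma 9, the Hellinger condition of Lemma 10 holds for every mixture of the stated form with $\|f'\|\lesssim1$.

**The term $\delta$.** For each $S'\ge16$ we construct $V$ such that
$$\|f'\|\lesssim1,\qquad\Pr[V\le1/S']\gtrsim(S')^{-s}\ln^\ell S', \tag{5}$$
with constants independent of $S'$.

*Cases I and II.* Take $V=U$. Then (5) follows from Lemma 8 and the form of $\rho$.

*Case III.* Let $\nu=\lfloor\frac12\log_2S'\rfloor\ge2$. For $1\le j\le\nu$, let $V=2^{-j}U$ with probability $p_j=2^{-3j/2}/\sqrt\nu$. Otherwise let $V=U$. Note that $\sum_jp_j<1/2$. By Lemma 8,
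$$\begin{aligned}
|f'(x)|&\lesssim|f_0'(x)|+\frac1{\sqrt\nu}\sum_{j=1}^\nu2^{j/2}\min\big(1,(2^j|x|)^{-2}\big)\\
&\lesssim|f_0'(x)|+\frac{\min(2^{\nu/2},\,|x|^{-1/2},\,x^{-2})}{\sqrt\nu}.
\end{aligned}$$
The square of the last numerator has integral $O(\nu)$, so $\|f'\|\lesssim1$. Also $2^j/S'\le(S')^{-1/2}$, so
$$\Pr[V\le1/S']\gtrsim\sum_{j=1}^\nu p_j\,(2^j/S')^{3/2}\ln^{k-1}S'\simeq(S')^{-3/2}\ln^{k-1/2}S'.$$

*Case IV.* Let $V=U/S'$ with probability $p=(S')^{-3/2}$, and $V=U$ otherwise. Then $\|f'\|\le(1+p(S')^{3/2})\|f_0'\|\lesssim1$, and $\Pr[V\le1/S']\ge p$.

Now take $S'=c_1S$. When $n/m$ exceeds a constant depending on $c_1$, we have $S'\ge\max(16,\sqrt S)$. Then (5) gives $\Pr[V\le1/S']\ge c\,c_1^{-s}m/n$, with $c$ independent of $c_1$. For small $c_1$ this is at least $20m/n$, and Lemma 10 gives error $\gtrsim S/\sqrt n=\delta$.

When $n/m$ is bounded, take $V=U$ and $S'=1$. This gives error $\gtrsim n^{-1/2}\simeq\delta$.

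**The term $\sqrt n/m^2$.** If $m>n/40$, this term is $O(\delta)$. Otherwise let $p=20m/n$ and $S'=c_2n/m^2$. Let $V=U/S'$ with probability $p$, and $V=U$ otherwise. Then
$$\|f(\cdot+t)-f\|^2\lesssim t^2\|f_0'\|^2+p^2S'\|f_0\|^2\lesssim(c_0^2+c_2)/n.$$
For small $c_0$ and $c_2$, Lemmas 9 and 10 give error $\gtrsim S'/\sqrt n\simeq\sqrt n/m^2$. The larger of the two bounds proves the theorem. ∎

**Remark.** Theorem 2(b) is false under (A1) alone. Let $\xi=\pm1$, $m\le c\sqrt n$ and $q=\lfloor n/(20m)\rfloor$. Choose $V$ so that $\Pr[V\xi=j]\propto(q-|j|)_+^2$ for $j\in\mathbb Z$. Then $\Pr[V=0]\ge1/q$, and a shift by 1 has squared Hellinger distance at most $3/q^2\le1/(25n)$. The proof of Lemma 10 applies with $t=1$ and any $S'$, so the minimax error is infinite.

## 5 Conclusion

For symmetric noise satisfying (A1), the first real zero of the continued negative moment and its order determine the minimax rate up to constants, throughout the range where the error can vanish. For smaller $m$, we obtain the rate up to logarithmic factors under (A2). Our results do not cover asymmetric noise or densities that are singular at the origin. We also do not know whether the constant-factor rate can be attained without knowing the shape.

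## Appendix A. Proofs for Upper Bound

### A.1 Proof of Lemma 4

**Lemma 11.** *Let $p\in C^1(\mathbb R)$ be integrable, with $\int p=0$ and $\int(1+y^2)|p'(y)|\,dy\le1$. Then $|\mathbb Ep(\sigma\xi)|\lesssim\min(1,\sigma^{-2})$.*

*Proof.* Clearly $|p|\le1$. By the symmetry of $\xi$ we may assume that $p$ is even. Then $\int_0^\infty yp'(y)\,dy=-\int_0^\infty p=0$, so
$$\mathbb Ep(\sigma\xi)=-\int_0^\infty p'(y)G(y/\sigma)\,dy=\int_0^\infty p'(y)Q(y/\sigma)\,dy=O(\sigma^{-2}).\qquad∎$$

Let $\mathcal C$ be the set of continuous functions $\omega$ on $[0,\infty)$ with $\omega(0)>0$ and $\omega(\sigma)=O(\sigma^{-2})$ at infinity. For $\omega\in\mathcal C$, the Mellin transform $\tilde\omega(z)=\int_0^\infty\sigma^{z-1}\omega(\sigma)\,d\sigma$ is analytic on $0<\operatorname{Re}z<2$. Define the averaging operator
$$H_a\omega(\sigma)=\int_0^1t^{a-1}\omega(t\sigma)\,dt=\sigma^{-a}\int_0^\sigma t^{a-1}\omega(t)\,dt.$$

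**Lemma 12.** *Let $\omega\in\mathcal C$ and $0<a<2$, and suppose $\tilde\omega>0$ on $(0,a]$. Then there are an integer $K\ge1$ and $c>0$ such that $H_a^K\omega(\sigma)\ge c\min(1,\sigma^{-a})$ for all $\sigma\ge0$.*

*Proof.* Let $q(v)=\int_{-\infty}^ve^{au}\omega(e^u)\,du$. Then $q(v)\sim\omega(0)e^{av}/a$ as $v\to-\infty$, and $q(v)\to\tilde\omega(a)>0$ as $v\to\infty$. So there is $T_0>0$ with $q(v)>0$ for $|v|\ge T_0$.

For every $\lambda\ge0$, the integral $\int_{\mathbb R}q(v)e^{-\lambda v}dv$ is positive or $+\infty$. Indeed, it equals $\tilde\omega(a-\lambda)/\lambda$ if $0<\lambda<a$, and it diverges to $+\infty$ otherwise.

For $T\ge T_0$, consider the sets
$$\Big\{\lambda\ge0:\int_{-T}^Tq(v)e^{-\lambda v}dv>0\Big\}.$$
They are relatively open, they increase with $T$, and their union is $[0,\infty)$. The set for $T_0$ contains all large $\lambda$, because $q(-T_0)>0$. By compactness, one of the sets is all of $[0,\infty)$. Fix that $T$.

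Put $p(x)=q(x-T)$. The function
$$\lambda\mapsto(1+\lambda)\int_0^{2T}p(x)e^{-\lambda x}dx \tag{6}$$
is continuous and positive on $[0,\infty)$, and it tends to $p(0)>0$. It is therefore bounded below by a positive constant.

For $y\ge0$ and $N\ge1$ we have the elementary inequality
$$0\le e^{-y}-(1-y/N)_+^N\le y^2e^{-y}/N.$$
So replacing $e^{-\lambda x}$ by $(1-\lambda x/N)_+^N$ changes (6) by at most $(2T+2)\|q\|_\infty/N$, uniformly in $\lambda$. Fix $N$ large enough that the modified integral is positive for all $\lambda\ge0$.

For $v>-T$, the choice $\lambda=N/(v+T)$ gives $\int_{-T}^T(v-u)_+^Nq(u)\,du>0$. Since $q>0$ outside $[-T,T]$, we conclude that for every real $v$,
$$e^{av}H_a^{N+2}\omega(e^v)=\frac1{N!}\int_{-\infty}^v(v-u)^Nq(u)\,du>0.$$
The identity here is the formula for repeated integration.

Take $K=N+3$. Then $H_a^K\omega$ is continuous and positive on $[0,\infty)$, and $\sigma^aH_a^K\omega(\sigma)$ is increasing. The bound follows. ∎

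We now construct $\Psi$.

**Removing the zero.** Let $h_0(x)=(1-x^2)e^{-x^2/2}$, the derivative of $xe^{-x^2/2}$. By Lemma 11, $\omega_0(\sigma)=\mathbb Eh_0(\sigma\xi)$ belongs to $\mathcal C$. Its Mellin transform is
$$\tilde\omega_0(z)=(1-z)M(z)\int_0^\infty x^{z-1}e^{-x^2/2}dx.$$
This holds for $0<z<1$ by Fubini's theorem, and for $0<z<2$ by analytic continuation. Put $k=0$ in Case IV. Since $\kappa>0$, the function $\tilde\omega_0$ is positive on $(0,s)$ and vanishes to order exactly $k$ at $s$.

Suppose $\omega\in\mathcal C$ and $\tilde\omega(s)=0$. Then $H_s\omega(\sigma)=-\sigma^{-s}\int_\sigma^\infty t^{s-1}\omega(t)\,dt$, so $H_s\omega\in\mathcal C$. Its Mellin transform is $\tilde\omega(z)/(s-z)$, by Fubini's theorem for $z<s$ and then by continuation.

Applying this $k$ times, we find that $\omega_k=H_s^k\omega_0$ lies in $\mathcal C$, with transform $\tilde\omega_0(z)/(s-z)^k$. This transform is positive on $(0,s]$, and hence on $(0,a]$ for some $a\in(s,2)$.

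**Proof of (ii).** Take $K$ from Lemma 12 applied to $\omega_k$, and set
$$h=H_a^KH_s^kh_0,\qquad\Psi(x)=\int_0^xh.$$
The operators act on even functions through their first formula, and they commute with taking expectations. Hence $\mathbb Eh(\sigma\xi)=H_a^K\omega_k(\sigma)\gtrsim\min(1,\sigma^{-2})$.

**Proof of (i).** We have $h(x)=\int_0^\infty\beta(v)h_0(e^{-v}x)\,dv$, where $\beta$ is the convolution on $[0,\infty)$ of $K$ copies of $e^{-av}$ and $k$ copies of $e^{-sv}$. Since $a>s$, we have $0\le\beta(v)\lesssim w(e^v)$, where in Case IV we take $s'=(s+a)/2$. The derivatives of $h_0$ decay rapidly, so
$$|h^{(j)}(x)|\lesssim\int_1^\infty w(y)\,y^{-j-1}\,|h_0^{(j)}(x/y)|\,dy\lesssim w(|x|)(1+|x|)^{-j}.$$
Also $\int_0^\infty h=0$ by Fubini's theorem, so $\Psi$ vanishes at $\pm\infty$.

**Proof of (iii).** The function $u\mapsto\mathbb E\Psi(u+\sigma\xi)$ vanishes at 0, where its derivative is $\mathbb Eh(\sigma\xi)$. For $|u|\le1$, its second derivative is $O(\min(1,\sigma^{-2}))$, by (i) and Lemma 11 applied to a constant multiple of $h'(u+\cdot)$. Taylor's theorem and (ii) give (iii) for small $u_0$. ∎

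### A.2 Proof of Lemma 6

**The function classes.** Fix a continuous nonincreasing function $p\ge0$ on $[0,\infty)$. The functions
$$x\mapsto p\big((x-\theta)/R\big)\mathbf 1\{x>\theta\},\qquad\theta\in\mathbb R,\ R>0, \tag{7}$$
form a VC-subgraph class of bounded index. Indeed, at height $t\ge0$ the subgraph is given by $\theta<x<\theta+Rp^{-1}(t)$, where $p^{-1}(t)$ is the length of $\{p>t\}$. These are two inequalities that are affine in $(\theta,R)$; the second is void when $p^{-1}(t)=\infty$. The same holds for the mirror images of (7).

The sign function and the truncation are signed sums of at most four such functions, with constant envelopes. By Lemma 13, the expected suprema of their centered sums are $O(\sqrt n)$. This proves the lemma in Case I, where $\sqrt n=m\delta$.

In the other cases let $F(x)=\int_x^\infty w$. On $[0,\infty)$ write $\Psi=(\Psi+CF)-CF$. For large $C$, both terms are nonnegative, nonincreasing and $O(F)$. So $\Psi((x-\theta)/R)$ is also a signed sum of four functions of type (7) or their mirror images.

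Fix $R_0\ge1$. For $R\le R_0$ and $|\theta-\mu^\star|\le R$, these functions have the envelope $CF(|x-\mu^\star|/R_0)$, because $F((y-1)_+)\lesssim F(y)$.

**The envelope.** We have $\ln(eS)\simeq\ln(en/m)$, so $A\simeq S^{1-s}\ln^\ell(eS)$. Direct integration gives
$$\int_0^SF^2\lesssim\begin{cases}S^{3-2s}\ln^{2k-2}(eS)&\text{in Case II,}\\ \ln^{2k-1}(eS)&\text{in Case III,}\\ 1&\text{in Case IV.}\end{cases}$$
In each case the right side is $\simeq SA^2$. Since $F$ is decreasing and $S\ge1$, it follows that $F(S)^2\lesssim A^2$ and $F(0)^2\lesssim SA^2$.

Using $G(y)\lesssim y$ and integrating by parts,
$$\mathbb EF(\sigma|\xi|)^2\le F(S)^2+\int_0^S(-F^2)'(y)\,G(y/\sigma)\,dy\lesssim A^2+\frac{SA^2}\sigma.$$
For $\sigma<1$ we use the bound $F(0)^2$ instead. Summing over $\sigma=\sigma_i/R_0$, and including the sign term, Lemma 13 yields
$$\mathbb E\sup_{1\le R\le R_0,\ |\theta-\mu^\star|\le R}|X-\mathbb EX|\lesssim A\sqrt{n+SD(R_0)}. \tag{8}$$

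**Summing over widths.** For $j\ge0$ let $\mathcal R_j=\{R\ge1:D(R)\le2^jn/S\}$. Since $D$ is nondecreasing, these sets are initial segments of $[1,\infty)$, and they cover it. By (8) and monotone convergence, the expected supremum over $\mathcal R_j$ is $\lesssim2^{j/2}A\sqrt n=2^{j/2}m\delta$.

On $\mathcal R_0$ we have $W\ge m$. On $\mathcal R_j\setminus\mathcal R_{j-1}$ we have $W\ge2^{j-1}An/S=2^{j-1}m$. The expectation in the lemma is therefore $\lesssim\sum_j2^{-j/2}\delta\lesssim\delta$. ∎

### A.3 Proof of Theorem 2(b)

We keep the notation of Section 3.2. By part (a), we may assume $d\ge1$.

Put $R_i=\max(d,\sigma_i)$ and $\lambda=\sum_i1/R_i$. The first bound of Lemma 7, together with $m(R)\le n$, gives
$$\lambda\lesssim\sum_{j\ge0}\frac{m(2^jd)}{2^jd}\le\frac{L\sqrt n}d.$$

Let $g_i$ be the density of $\sigma_i\xi_i$; if $\sigma_i=0$, let $g_i=0$ away from the origin. Assumption (A2) implies $g(x)\lesssim(1+|x|)^{-1}$. On $[2d-R_i,2d+R_i]$ we have $\sigma_i+|x|\ge R_i$, so on this interval
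$$g_i\lesssim1/R_i,\qquad|g_i'|\lesssim1/R_i^2. \tag{9}$$
It follows that $\Lambda([2d-y,2d+y])\lesssim\lambda y$ for all $y>0$. By (3),
$$\big|\Lambda([-y,y])-\Lambda([2d-y,2d+y])\big|\lesssim\tau^2+\tau\sqrt{\lambda y}. \tag{10}$$

Taking $y=b$ gives $m\lesssim\tau^2+\lambda$. For $m\ge C\ln n$ this yields $d\le L\sqrt n/m$, which proves Case I. In all cases it shows that $\ln(ed)\lesssim\ln n$.

Now consider Cases II–IV. We have $h(x)=-\int_0^\infty h'(y)\mathbf 1\{|x|\le y\}\,dy$ and $\int_0^\infty(1+\sqrt y)|h'(y)|\,dy<\infty$. So Lemma 4(ii) and (10) give
$$m\lesssim\int h\,d\Lambda\lesssim\tau^2+\tau\sqrt\lambda+\sum_i|\mathbb Eh(\sigma_i\xi-2d)|. \tag{11}$$

In the $i$-th expectation, the event $|\sigma_i\xi-2d|>R_i$ contributes $O(w(R_i))$. By (9), its complement contributes
$$\int_{-R_i}^{R_i}h(y)g_i(2d+y)\,dy=2g_i(2d)\Psi(R_i)+O\Big(R_i^{-2}\int_0^{R_i}y\,w(y)\,dy\Big)=O(w(R_i)).$$
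Next,
$$\sum_iw(R_i)\lesssim\sum_{j\ge0}m(2^jd)\,w(2^jd)\le L\,d^{-s}n^{1-s/2}.$$
Here we used the second bound of Lemma 7 for $2^j\le\sqrt n$, and $m(2^jd)\le n$ for larger $j$.

For $m\ge C\ln n$, the term $\tau^2$ in (11) is absorbed by the left side. Thus
$$m\le L\,(\sqrt n/d)^{1/2}+L\,d^{-s}n^{1-s/2}.$$
One of the two terms is at least $m/2$, so $d\le L(\sqrt n/m^2+\delta)$. ∎

## Appendix B. Proofs for Lower Bound

### B.1 Proof of Lemma 8

The density $f_0$ is even. For $x>0$,
$$f_0(x)=\frac12\,\mathbb E\frac{\rho(x/|\xi|)}{|\xi|},\qquad f_0'(x)=\frac{\mathbb Ev(x/|\xi|)}{2x^2},\qquad\text{where }v(\sigma)=\sigma^2\rho'(\sigma).$$
The function $v$ is bounded. This justifies the differentiation and gives $|f_0'(x)|\lesssim x^{-2}$.

Next we show that $f_0'$ is bounded. Since $v(0+)=0$,
$$\mathbb Ev(x/|\xi|)=\int_0^\infty v'(\sigma)\,G(x/\sigma)\,d\sigma.$$
The linear part of $G$ contributes $\kappa x\int_0^\infty v'(\sigma)\sigma^{-1}d\sigma=-\kappa x\rho(0+)$. This is zero in all four cases. Hence
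$$\mathbb Ev(x/|\xi|)=-\int_0^\infty v'(\sigma)\,Q(x/\sigma)\,d\sigma.$$

On $(0,1/2]$ we have $v'(\sigma)=\sigma^{s-1}P(\ln\sigma)$. Here $P=0$ in Cases I and IV, and $P$ is a polynomial of degree less than $k$ in Cases II and III. In the latter cases, (2) gives $\int_0^\infty Q(y)y^{-1-s}\ln^jy\,dy=0$ for $j<k$. So in all cases,
$$\int_0^\infty\sigma^{s-1}P(\ln\sigma)\,Q(x/\sigma)\,d\sigma=x^s\int_0^\infty P(\ln x-\ln y)\,Q(y)\,y^{-1-s}dy=0.$$
Combining the last two displays and using $s<2$,
$$|\mathbb Ev(x/|\xi|)|\lesssim\int_{1/2}^\infty\big|v'(\sigma)-\sigma^{s-1}P(\ln\sigma)\big|\,\frac{x^2}{\sigma^2}\,d\sigma\lesssim x^2.$$
Thus $f_0'$ is bounded, and $f_0$ extends to a bounded Lipschitz function on $\mathbb R$.

If $\kappa>0$, then $\Pr[|U\xi|\le x]\ge G(x)$. In Case I, $\Pr[|U\xi|\le x]\ge\frac12\Pr[U\le x/b]$. Either bound is $\gtrsim x$ for small $x$, so $f_0(0)>0$.

Finally, the Cauchy–Schwarz inequality gives, for $x>0$,
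$$\frac{x^2f_0'(x)^2}{f_0(x)}\le\frac12\,\mathbb E\Big[\frac1{|\xi|}\cdot\frac{\sigma^2\rho'(\sigma)^2}{\rho(\sigma)}\Big|_{\sigma=x/|\xi|}\Big].$$
Integrating gives $J(f_0)\le\int_0^1\sigma^2\rho'(\sigma)^2/\rho(\sigma)\,d\sigma$. This is finite because $\sigma(\sqrt\rho)'(\sigma)$ is bounded. ∎

### B.2 Proof of Lemma 9

Choose $t_0$ so that $f_0\ge f_0(0)/2$ on $[-2t_0,2t_0]$. On this interval $f\ge f_0(0)/4$, so
$$\big(\sqrt{f(x+t)}-\sqrt{f(x)}\big)^2\lesssim\big(f(x+t)-f(x)\big)^2.$$
For $|x|>2t_0$, write the difference of square roots as the integral of $(\sqrt f)'$ over $[x,x+t]$. By Cauchy–Schwarz, this region contributes at most
$$\frac{t^2}4\int_{|x|\ge t_0}\frac{f'^2}f\le\frac{t^2J(f)}{4t_0^2}.$$
If $f$ has zeros, apply this argument to $\sqrt{f+\epsilon}$ and let $\epsilon\downarrow0$. The functional $J$ is convex and invariant under dilation, so $J(f)\le J(f_0)$. ∎

## Appendix C. Toolbox

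The following two facts are standard.

**Lemma 13.** *Let $x_1,\dots,x_n$ be independent. Let $\mathcal F$ be a measurably parametrized VC-subgraph class with index bounded by an absolute constant and with envelope $E$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|\lesssim\Big(\sum_i\mathbb E\,E(x_i)^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the sample. Dudley's entropy bound and the uniform covering bound for VC-subgraph classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7) bound the conditional expectation by $C(\sum_iE(x_i)^2)^{1/2}$. Jensen's inequality finishes the proof. No step requires identical distributions. ∎

**Lemma 14.** *For independent real $x_1,\dots,x_n$ with $n\ge2$, with probability at least $1-1/n$, every interval $I$ satisfies $|\sqrt{N(I)}-\sqrt{\Lambda(I)}|\lesssim\sqrt{\ln n}$.*

*Proof.* By the randomized quantile transform, we can write $x_i=\bar F^{-1}(U_i)$. Here $\bar F$ is the distribution function of $\Lambda/n$, and the $U_i$ are independent with average law uniform on $[0,1]$. Preimages of intervals under $\bar F^{-1}$ are intervals, so it suffices to treat the $U_i$.

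Bernstein's inequality and a union bound give the claim for the $O(n^2)$ intervals with endpoints in $\{0,1/n,\dots,1\}$. Up to grid points, which almost surely carry no sample, every other interval lies between two of these whose expected counts differ by at most 2. The smaller of the two may be empty. ∎
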